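# The oracle complexity of smooth strongly monotone variational inequalities of saddle-point type

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the variational inequality of a smooth strongly convex–strongly concave function. Let $\kappa_x,\kappa_y\ge2$ be the condition numbers of its two blocks and $\kappa_{xy}>0$ that of the coupling. We prove that the number of operator evaluations needed, in the worst case over all dimensions, to reduce the distance to the solution by a factor $\varepsilon\le1/4$ is of exact order
$$\Big(\sqrt{\kappa_x}+\sqrt{\kappa_y}+\kappa_{xy}+\kappa_{xy}^{1/2}(\kappa_x\kappa_y)^{1/4}\Big)\ln\frac1\varepsilon .$$
The first three terms form the known lower bound, which is attainable for linear problems. The necessity of the fourth is new. It shows that nonlinear problems can be polynomially harder than linear ones with the same constants. The lower bound holds for unconstrained problems of sufficiently high dimension and for all randomized methods, even if they also receive the Jacobian at each query point. The upper bound is attained on any product of closed convex sets by a deterministic proximal-like method that knows the constants.

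**Keywords.** Variational inequality, saddle point, oracle complexity, contraction methods.

## 1 Introduction

Let $\mathcal X,\mathcal Y\subset R^d$ be nonempty closed convex sets, $\Omega=\mathcal X\times\mathcal Y$, and let $f$ be a differentiable convex–concave function on $R^d\times R^d$. With $u=(x,y)$, the saddle points of $f$ on $\Omega$ are the solutions of

$$\text{VI}(\Omega,F)\qquad u^*\in\Omega,\quad (u-u^*)^TF(u^*)\ge0\quad\forall u\in\Omega,\qquad F(u)=\begin{pmatrix}\nabla_xf(x,y)\\-\nabla_yf(x,y)\end{pmatrix}.\tag{1.1}$$

We assume that $\nabla f$ is locally Lipschitz and that, almost everywhere,

$$\mu_xI\preceq\nabla^2_{xx}f\preceq L_xI,\qquad \mu_yI\preceq-\nabla^2_{yy}f\preceq L_yI,\qquad\|\nabla^2_{xy}f\|\le B.\tag{1.2}$$

By mollification, this is equivalent to the usual blockwise strong convexity and Lipschitz conditions. The bounds $L_x,L_y$ control the symmetric part of the Jacobian of $F$, and $B$ controls its skew part. Thus $B$ measures the asymmetry of (1.1). Put

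$$\kappa_x=\frac{L_x}{\mu_x},\qquad\kappa_y=\frac{L_y}{\mu_y},\qquad\kappa_{xy}=\frac{B}{\sqrt{\mu_x\mu_y}},\qquad\|u\|_G^2=\mu_x\|x\|^2+\mu_y\|y\|^2 .$$

Then $(u-v)^T(F(u)-F(v))\ge\|u-v\|_G^2$ for all $u,v$.

He, Liao and Wang [4] developed contraction methods for four kinds of monotone variational inequalities: symmetric or asymmetric, and linear or nonlinear. Their experiments led them to recommend that both symmetry and linearity be exploited. For symmetric problems, linearity does not change the order of the worst-case complexity, because quadratics are already the hardest smooth convex functions [14]. The same holds for monotone problems when only a Lipschitz constant and a monotonicity modulus are given [1, 18]. We ask what linearity is worth between these extremes, when the asymmetry is small but not zero.

Zhang, Hong and Zhang [18] and Ibrahim et al. [6] used linear problems to prove a lower bound of order $K_{\rm lin}\ln(1/\varepsilon)$, where

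$$K_{\rm lin}=\sqrt{\kappa_x}+\sqrt{\kappa_y}+\kappa_{xy}.\tag{1.3}$$

This rate is attained when the coupling is bilinear [7, 9, 15]. Analogous rates hold when a splitting of $F$ into a gradient and a monotone remainder is available through separate oracles [3, 7, 11]. For general $f$, Wang and Li [16], improving on Lin, Jin and Jordan [12], obtained a bound that after rescaling reads $K\ln(1/\varepsilon)$ times logarithmic factors, where

$$K=K_{\rm lin}+K_{\rm nl},\qquad K_{\rm nl}=\kappa_{xy}^{1/2}(\kappa_x\kappa_y)^{1/4}.\tag{1.4}$$

Kovalev and Gasnikov [8] removed the logarithms when $L_x=L_y=B$, in which case $K$ and $K_{\rm lin}$ have the same order. We know of no earlier result that decides whether the term $K_{\rm nl}$ is necessary.

We prove that it is. For $\kappa_x,\kappa_y\ge2$, $B>0$ and $\varepsilon\le1/4$, the dimension-independent complexity of reducing $\|u-u^*\|_G$ by the factor $\varepsilon$ is $\Theta(K\ln(1/\varepsilon))$, with absolute constants (Theorem 6.1). For example, if $\kappa_x=\kappa_y=\kappa$ and $\kappa_{xy}=\sqrt\kappa$, the cost per digit is of order $\kappa^{1/2}$ for linear problems and $\kappa^{3/4}$ for nonlinear ones.

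The main ingredient is the piecewise quadratic function (4.1). It couples two distant groups of variables, but its gradient with respect to the second group is zero as long as that group is zero. The solution therefore feels a long-range coupling, while a method can discover the variables only one at a time.

Replacing $f(x,y)$ by $f(\alpha x,y/\alpha)$, by $-f(y,x)$ or by a positive multiple changes neither $K$ nor relative errors in $\|\cdot\|_G$. Hence we assume throughout that

$$L_x=L_y=L,\qquad\mu_x\le\mu_y,\qquad\text{so that}\qquad K_{\rm nl}=\sqrt{\frac{LB}{\mu_x\mu_y}}.\tag{1.5}$$

The class of functions satisfying (1.2) is then denoted by $\mathcal S(\mu_x,\mu_y,L,B)$. We write $t_+=\max\{t,0\}$ and $t_-=\max\{-t,0\}$, and $N_\Omega(u)$ is the normal cone. The upper bound uses one known result, due to Lee, Park and Ryu [10] (FISTA followed by FISTA-G).

**Lemma 1.1** *Let $h$ be convex with an $\ell$-Lipschitz gradient on the whole space, and let $u_h$ minimize $h$ on $\Omega$. From any point $u$ and for any integer $t\ge1$, $O(t)$ gradient evaluations and projections produce $\tilde u\in\Omega$ and $\nu\in N_\Omega(\tilde u)$ with*
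$$\|\nabla h(\tilde u)+\nu\|\le c_0\,\ell\,\|u-u_h\|/t^2,$$
*where $c_0$ is an absolute constant.*

Section 2 reduces lower bounds to three conditions on a family of functions. Sections 3 and 4 verify these conditions for a linear and a nonlinear family. Section 5 constructs the optimal method. Section 6 combines the bounds and also treats a convex–concave case, and Section 7 contains closing remarks.

## 2 A framework for lower bounds

In Sections 2–4, $\Omega$ is the whole space and the starting point is $0$. A *method with $N$ calls* chooses each query point as a measurable function of the earlier answers and of a random seed. At each query point it receives $f$, $F$, and the Jacobian of $F$ if that exists. It finally returns a point $\hat u$. The query points are not restricted in any way.

### 2.1 Chains

We call $u_i=(x_i,y_i)\in R^2$ the $i$-th *pair* of $u$.

**Definition 2.1 (Chain)** *A sequence of functions $f^T$ on $R^T\times R^T$, $T=1,2,\dots$, is a chain of ratio $\rho\in(0,1)$ for $(\mu_x,\mu_y,L,B)$ if the following conditions hold:*

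*1. for every $T$,*
$$f^T\in\mathcal S(\mu_x,\mu_y,L,B);\tag{2.1a}$$

*2. for $1\le k<T$,*
$$u_i=0\ \ \forall i\ge k\quad\Longrightarrow\quad\nabla_{u_i}f^T(u)=0\ \ \forall i>k;\tag{2.1b}$$

*3. for some fixed $a\in R^2\setminus\{0\}$, the points $\bar u=(\rho^ia)_{i=1}^T$ satisfy*
$$\lim_{T\to\infty}\|\nabla f^T(\bar u)\|=0.\tag{2.1c}$$

**Remark 2.1** Condition (2.1b) is the zero-chain property of [2, 14]. Suppose a method keeps $x$ and $y$ in the spans of the observed partial gradients. Then it reaches only the first $N$ pairs in $N$ calls. By (2.1c), the remaining pairs carry a fraction of about $\rho^N$ of the norm of the solution.

### 2.2 From chains to arbitrary methods

To remove the span assumption we use random rotations, as in [2, 17]. The function must first be made insensitive to very small pairs without violating (1.2). We do this by blending its truncations with weights that vary slowly on a logarithmic scale.

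Let $f^T$ belong to a chain for parameters with

$$\mu_x'>\mu_x,\qquad\mu_y'>\mu_y,\qquad L'<L,\qquad B'<B.\tag{2.2}$$

Take $d>T$, and embed $R^T\times R^T$ in $R^d\times R^d$ by appending zeros. Let $\Pi_k$ be the projection that keeps the first $k$ pairs. Put $Q(u)=\frac12\mu_x'\|x\|^2-\frac12\mu_y'\|y\|^2$ and

$$f_k(u)=f^T(\Pi_ku)+Q(u-\Pi_ku)\quad(1\le k\le T),\qquad\Delta_k=f_{k+1}-f_k\quad(1\le k<T).$$

Each $f_k$ belongs to $\mathcal S(\mu_x',\mu_y',L',B')$. Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $\delta\in(0,1)$, put $\gamma=e^{-1/\delta}$ and $R(u)=\sqrt{1+\|u\|^2}$, and define

$$\omega_{j,k}(u)=\gamma^2+\sum_{i=j}^k\Big(\frac{\|u_i\|}{R(u)}-\gamma\Big)_+^2,\qquad \tilde f_k=f_1+\sum_{j=1}^{k-1}\chi(2+\delta\ln\omega_{j,k})\,\Delta_j .\tag{2.3}$$

The function $\tilde f_k$ depends only on $u_1,\dots,u_k$, $\|x\|$ and $\|y\|$.

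**Lemma 2.1** *For all $\delta$ below a positive threshold that does not depend on $d$:*

*(i) $\tilde f_T\in\mathcal S(\mu_x,\mu_y,L,B)$;*

*(ii) $\nabla\tilde f_T(\bar u)=\nabla f^T(\bar u)$;*

*(iii) if $1\le k\le T$ and $\|u_i\|<\gamma R(u)$ for $k\le i\le T$, then $\tilde f_T=\tilde f_k$ near $u$.*

**Proof.** In this proof, $C$ denotes constants independent of $d$ and $\delta$. Write $\omega_j=\omega_{j,T}$ and $\chi_j=\chi(2+\delta\ln\omega_j)$.

By (2.1b), both $\Delta_j$ and $\nabla\Delta_j$ vanish on the subspace $u_j=u_{j+1}=0$. Since $\nabla\Delta_j$ is Lipschitz and $\|u_j\|^2+\|u_{j+1}\|^2\le4R^2\omega_j$, we have
$$|\Delta_j|\le CR^2\omega_j,\qquad\|\nabla\Delta_j\|\le CR\sqrt{\omega_j}.$$
The quantity $\omega_j-\gamma^2$ is the squared distance from $u/R(u)$ to a convex set, and $\omega_j\le2$. Hence $\|\nabla\omega_j\|\le C\sqrt{\omega_j}/R$ and, almost everywhere, $\|\nabla^2\omega_j\|\le C/R^2$. It follows that
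$$\|\nabla\chi_j\|\le\frac{C\delta}{R\sqrt{\omega_j}},\qquad\|\nabla^2\chi_j\|\le\frac{C\delta}{R^2\omega_j}.$$
By the product rule, almost everywhere,
$$\Big\|\nabla^2\tilde f_T-\Big(\nabla^2f_1+\sum_{j<T}\chi_j\nabla^2\Delta_j\Big)\Big\|\le CT\delta .$$
Since $1\ge\chi_1\ge\dots\ge\chi_{T-1}\ge0$, the matrix in the inner parentheses is a convex combination of $\nabla^2f_1,\dots,\nabla^2f_T$. It therefore satisfies (1.2) with the primed constants, and (i) follows from (2.2).

Because $\bar u_T\ne0$, for small $\delta$ we have $\omega_j>\gamma$ near $\bar u$ for all $j$. There all $\chi_j$ equal $1$, so $\tilde f_T=f_T$. This proves (ii).

Under the hypothesis of (iii), near $u$ we have $\omega_j=\omega_{j,k}$ for $j<k$. For $j\ge k$ we have $\omega_j=\gamma^2$, and so $\chi_j=0$. This proves (iii). □

**Theorem 2.1** *Suppose that a chain of ratio $\rho$ exists for parameters satisfying (2.2). For every $N$ there is a dimension $d$ with the following property. For every method with $N$ calls there is $f\in\mathcal S(\mu_x,\mu_y,L,B)$ on $R^d\times R^d$ such that*
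$$\|\hat u-u^*\|_G\ge\tfrac12\rho^N\|u^*\|_G\tag{2.4}$$
*with probability at least $0.9$. The value $\|u^*\|_G>0$ can be prescribed.*

**Proof.** Let $A$ be the $G$-norm of the infinite sequence $(\rho^ia)_{i\ge1}$, and let $E=\Pi_T-\Pi_N$. By (2.1c), we can fix $T>N$ so that
$$\|E\bar u\|_G\ge0.9\rho^NA,\qquad\|\nabla f^T(\bar u)\|_{G^{-1}}\le0.1\rho^NA .$$
Next fix $\delta$ so small that Lemma 2.1 applies and that
$$\|w\|_G\le3A,\quad\|w_i\|<\gamma R(w)\ \ (N<i\le T)\quad\Longrightarrow\quad\|Ew\|_G\le0.1\rho^NA .\tag{2.5}$$
Neither choice depends on $d$. Let $w^*$ be the saddle point of $\tilde f_T$. Lemma 2.1(ii) and strong monotonicity give $\|w^*-\bar u\|_G\le0.1\rho^NA$. Thus $\|Ew^*\|_G\ge0.8\rho^NA$ and $\|w^*\|_G\le1.1A$.

Let $U,V$ be independent, uniformly distributed orthogonal $d\times d$ matrices, and take $f(x,y)=\tilde f_T(U^Tx,V^Ty)$. Consider an auxiliary run of the method in which the $k$-th call is answered with $\tilde f_k(U^Tx,V^Ty)$ in place of $f$. This answer depends on $U,V$ only through their first $k$ columns.

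Let $(x^k,y^k)$ be the $k$-th query point of the auxiliary run, with $k=N+1$ denoting the output, and put $w^k=(U^Tx^k,V^Ty^k)$. The point $(x^k,y^k)$ is determined by the seed and the first $k-1$ columns of $U$ and $V$. Given these, each later column is uniform on the unit sphere of a subspace of dimension $d-k+1$. By Markov's inequality,
$$\text{Prob}\big(\|w_i^k\|\ge\gamma R(w^k)\big)\le\frac1{\gamma^2(d-T)}\qquad(k\le i\le T).$$
Take $d\ge T+10T^2/\gamma^2$. With probability at least $0.9$, none of these events occurs for $1\le k\le N+1$. In that case Lemma 2.1(iii) and induction show that the auxiliary run is the true run on $f$.

On this event, either $\|w^{N+1}\|_G>3A$ or (2.5) applies to $w^{N+1}$. In both cases
$$\|w^{N+1}-w^*\|_G\ge0.7\rho^NA\ge\tfrac12\rho^N\|w^*\|_G .$$
The rotations preserve $\|\cdot\|_G$, so this is (2.4). By Fubini's theorem, some fixed $(U,V)$ gives (2.4) with probability at least $0.9$ over the seed.

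Finally, all the rotated functions have the same $\|u^*\|_G$. Replacing each of them by $s^2f(u/s)$ changes this value as desired and preserves the class. □

## 3 Application to linear VIs

We first put the known lower bound [6, 18] into this framework. With $x_0=1$, let

$$f^T(u)=\sum_{i=1}^T\Big\{\frac{L-\mu_x}8(x_{i-1}-x_i)^2+\frac B2\,y_i(x_{i-1}-x_i)+\frac{\mu_x}2x_i^2-\frac{\mu_y}2y_i^2\Big\}.\tag{3.1}$$

**Condition (2.1a):** This holds because the difference operator has norm at most $2$.

**Condition (2.1b):** This holds because only adjacent pairs interact.

**Condition (2.1c):** Define $\rho\in(0,1)$ and $\bar u$ by
$$\frac{(1-\rho)^2}\rho=\frac4{\kappa_x-1+\kappa_{xy}^2},\qquad\bar x_i=\rho^i,\qquad\bar y_i=\frac{B(1-\rho)}{2\mu_y\rho}\,\rho^i .$$
Substitution shows that $\nabla f^T(\bar u)$ vanishes except in the last pair, where it is $O(\rho^T)$.

Since $\ln(1/\rho)\le(1-\rho)/\sqrt\rho$, we obtain the following result.

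**Theorem 3.1** *For $B>0$, the functions (3.1) form a chain for $(\mu_x,\mu_y,L,B)$ with*
$$\ln(1/\rho)\le2\,(\kappa_x-1+\kappa_{xy}^2)^{-1/2}.$$

## 4 Application to nonlinear VIs

### 4.1 The link function

For two pairs $(x,y),(x',y')\in R^2$, put
$$p=x-x',\qquad q=y-y',\qquad t=p-q,$$
and define

$$(\textbf{The link})\qquad\psi(x,y;x',y')=y'p+\tfrac12q^2-t_+^2+\tfrac12t_-^2+\tfrac12(t-x')_+^2-\tfrac12(t+y')_-^2 .\tag{4.1}$$

This function is continuously differentiable and piecewise quadratic, and $\nabla\psi(0)=0$. Its first term is the coupling used in (3.1). The other terms cancel the gradient with respect to the second pair when that pair is zero.

**Lemma 4.1** *For all $(x,y)\in R^2$, we have $\partial_{x'}\psi(x,y;0,0)=\partial_{y'}\psi(x,y;0,0)=0$.*

**Proof.** Since $\partial_{x'}t=-1$ and $\partial_{y'}t=1$,
$$\begin{aligned}\partial_{x'}\psi&=-y'+2t_++t_--2(t-x')_+-(t+y')_-,\\ \partial_{y'}\psi&=t-2t_+-t_-+(t-x')_++2(t+y')_- .\end{aligned}$$
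At $x'=y'=0$, the first expression is $0$ and the second is $t-t_++t_-=0$. □

The link is not convex–concave. The next lemma shows that the defect involves only the differences $p$ and $q$.

**Lemma 4.2** *Let $(\xi,\xi')$ be a direction in $(x,x')$ and $(\eta,\eta')$ a direction in $(y,y')$. Let $\psi_{xx},\psi_{yy},\psi_{xy}$ be the corresponding pure and mixed second directional derivatives. Outside three hyperplanes,*
$$-3(\xi-\xi')^2\le\psi_{xx}\le7(\xi^2+\xi'^2),\qquad-3(\eta-\eta')^2\le-\psi_{yy}\le7(\eta^2+\eta'^2),\tag{4.2}$$
$$|\psi_{xy}|\le12\sqrt{\xi^2+\xi'^2}\sqrt{\eta^2+\eta'^2}.\tag{4.3}$$

**Proof.** Let $\sigma_0=-2$ if $t>0$ and $\sigma_0=1$ if $t<0$. Let $\sigma_1$ and $\sigma_2$ be the indicators of $t>x'$ and of $t+y'<0$. With $\dot p=\xi-\xi'$ and $\dot q=\eta-\eta'$, differentiation gives
$$\begin{aligned}\psi_{xx}&=(\sigma_0-\sigma_2)\dot p^2+\sigma_1(\xi-2\xi')^2,\\-\psi_{yy}&=-(1+\sigma_0+\sigma_1)\dot q^2+\sigma_2(\eta-2\eta')^2,\\\psi_{xy}&=\eta'\dot p-\sigma_0\dot p\dot q-\sigma_1(\xi-2\xi')\dot q+\sigma_2\dot p(\eta-2\eta').\end{aligned}$$
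The coefficients of $\dot p^2$ and $\dot q^2$ lie in $[-3,1]$. The Cauchy–Schwarz inequality now gives (4.2). It also gives (4.3), because $\sqrt2+4+2\sqrt{10}<12$. □

### 4.2 The nonlinear chain

Assume that

$$216\,\mu_y\le B\le L.\tag{4.4}$$

We link every pair to the pair $n$ places before it, and restore convexity–concavity by terms that involve only adjacent pairs. Set

$$\lambda=\frac B{27},\quad n=\Big\lfloor\sqrt{L/B}\Big\rfloor,\quad\theta=\sqrt{\frac{\mu_x}{\mu_y}},\quad h=\frac{2\sqrt{\mu_x\mu_y}}\lambda,\quad\rho=e^{-h/n},\quad r=\rho^n=e^{-h}.$$

Then $n\ge1$, $\theta\le1$, $\mu_y\le\lambda/8$ and $h\le1/4$. Put $D=(1-r)^2/r$ and $D_1=n^2(1-\rho)^2/\rho$, and let

$$\begin{aligned}m_x&=\lambda\big[\theta(1-r)+3D_1-2(1-\theta)D\big],\\m_y&=\frac\lambda\theta\big[(r^{-1}-1)+\theta(3D_1-D)-2(1-\theta)D\big].\end{aligned}\tag{4.5}$$

For $i\le0$, let $u_i=\rho^i(1,\theta)$ be constants. Define

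$$\begin{aligned}f^T(u)=\sum_{i=1}^T\Big\{&\lambda\,\psi(u_{i-n};u_i)+\frac{3\lambda n^2}2\big[(x_{i-1}-x_i)^2-(y_{i-1}-y_i)^2\big]\\&+\frac{m_x}2x_i^2-\frac{m_y}2y_i^2\Big\}.\end{aligned}\tag{4.6}$$

**Condition (2.1a):** We first bound $m_x$ and $m_y$. We have $D=4\sinh^2(h/2)$ and $D_1=4n^2\sinh^2(h/(2n))$. Since $h\le1/4$,
$$h^2\le D_1\le D\le1.01h^2,\qquad\frac h2\le1-r\le h,\qquad h+\frac{h^2}2\le r^{-1}-1\le h+h^2 .$$
Hence the first bracket in (4.5) lies in $[\theta h/2,\,1]$, and the second lies in $[h/2,\,2h]$. As $\lambda\theta h/2=\mu_x$ and $\lambda h/(2\theta)=\mu_y$, we get

$$\mu_x\le m_x\le\lambda,\qquad\mu_y\le m_y\le4\mu_y\le\lambda.\tag{4.7}$$

Let $\xi\in R^T$, and put $\xi_i=0$ for $i\le0$. The Cauchy–Schwarz inequality yields
$$\sum_{i=1}^T(\xi_{i-n}-\xi_i)^2\le n^2\sum_{i=1}^T(\xi_{i-1}-\xi_i)^2 .$$
By (4.2), the adjacent differences in (4.6) therefore absorb all the negative curvature of the links. Each pair occurs in at most two links, so almost everywhere
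$$\mu_x\|\xi\|^2\le\xi^T(\nabla^2_{xx}f^T)\,\xi\le(14\lambda+12\lambda n^2+m_x)\|\xi\|^2\le27\lambda n^2\|\xi\|^2\le L\|\xi\|^2 .$$
The same argument gives $\mu_yI\preceq-\nabla^2_{yy}f^T\preceq LI$. Only the links contribute to the mixed derivative, and (4.3) gives $\|\nabla^2_{xy}f^T\|\le24\lambda\le B$.

**Condition (2.1b):** Suppose that all pairs from the $k$-th on are zero, and let $i>k$. The pair $u_i$ and its neighbours are zero, so the quadratic terms in (4.6) contribute nothing to $\nabla_{u_i}f^T$. The link $\psi(u_i;u_{i+n})$, if present, contributes nothing because $\nabla\psi(0)=0$. The link $\psi(u_{i-n};u_i)$ contributes nothing by Lemma 4.1, whatever the value of $u_{i-n}$.

**Condition (2.1c):** Take $\bar u_i=\rho^i(1,\theta)$. In the link $\psi(\bar u_{i-n};\bar u_i)$ the differences are
$$p_i=(r^{-1}-1)\rho^i,\qquad q_i=\theta p_i,\qquad t_i=(1-\theta)p_i .$$
Thus $0\le t_i<\bar x_i$ and $t_i+\bar y_i>0$. At such a point, $\psi$ has the same gradient as $y'p+\frac12q^2-t^2$. Note also that $p_i-p_{i+n}=D\rho^i$. For $1\le i\le T-n$ we obtain
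$$\begin{aligned}\partial_{x_i}f^T(\bar u)&=\lambda\big[\bar y_{i+n}-\bar y_i+2(t_i-t_{i+n})\big]-3\lambda D_1\rho^i+m_x\rho^i\\&=\rho^i\big\{m_x-\lambda[\theta(1-r)+3D_1-2(1-\theta)D]\big\},\\[2pt]\partial_{y_i}f^T(\bar u)&=\lambda\big[p_i-(q_i-q_{i+n})-2(t_i-t_{i+n})\big]+3\lambda\theta D_1\rho^i-\theta m_y\rho^i\\&=\rho^i\big\{\lambda[(r^{-1}-1)+\theta(3D_1-D)-2(1-\theta)D]-\theta m_y\big\}.\end{aligned}$$
Both vanish by (4.5). In the last $n$ pairs the gradient is $O(\rho^T)$, with a constant independent of $T$.

All three conditions hold. Since $n\ge\frac12\sqrt{L/B}$, we have $h/n\le108\sqrt{\mu_x\mu_y/(LB)}$, and the outcome is as follows.

**Theorem 4.1** *Under (4.4), the functions (4.6) form a chain for $(\mu_x,\mu_y,L,B)$ with*
$$\ln(1/\rho)\le108/K_{\rm nl}.$$

**Remark 4.1** By Lemma 4.2, the function
$$\lambda\sum_i\big\{\psi(u_{i-n};u_i)+\tfrac32(x_{i-n}-x_i)^2-\tfrac32(y_{i-n}-y_i)^2\big\}$$
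is convex–concave and has an $O(B)$-Lipschitz gradient. The rest of (4.6) is a convex quadratic in $x$ minus a convex quadratic in $y$. So a splitting of the kind assumed in [3, 7, 11] exists for $f^T$. The gradients of its two parts reveal $u_i$ as soon as $u_{i-n}$ is known, whereas their sum does not. For the span methods of Remark 2.1, the mere existence of a good splitting is therefore not enough.

## 5 An optimal proximal-like method

The method has two levels. The inner level is a primary contraction method in the sense of [4], whose prediction step solves two decoupled convex problems. Accelerated solution of such block subproblems was used by He and Monteiro [5]. The outer level uses the convex reformulation of Kovalev and Gasnikov [8] and the accelerated proximal scheme of Monteiro and Svaiter [13]. We connect the two levels by averaging, so that each subproblem needs only constant relative accuracy.

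### 5.1 The effective quadruplet and the primary method

Let $f\in\mathcal S(0,0,\ell,\bar B)$ with $\bar B>0$, and put $\beta=1/(4\bar B)$. For a given $u^k=(x^k,y^k)$, not necessarily in $\Omega$, let
$$h_k(u)=\beta f(x,y^k)-\beta f(x^k,y)+\tfrac12\|u-u^k\|^2 .$$
This function is $1$-strongly convex. Its gradient is $(1+\beta\ell)$-Lipschitz and costs two evaluations of $F$. Let $u_h$ be its minimizer on $\Omega$.

By Lemma 1.1, $O(\sqrt{1+\beta\ell})$ evaluations give $\tilde u^k\in\Omega$ and $\nu^k\in N_\Omega(\tilde u^k)$ such that $\zeta=\nabla h_k(\tilde u^k)+\nu^k$ satisfies $\|\zeta\|\le\frac15\|u^k-u_h\|$. Strong convexity gives $\|\tilde u^k-u_h\|\le\|\zeta\|$, and hence $\|\zeta\|\le\frac14\|u^k-\tilde u^k\|$. Define

$$(\textbf{The quadruplet})\qquad\begin{cases}d_1^k=\beta F(\tilde u^k)+\nu^k,\\d_2^k=\beta F(\tilde u^k),\\\varphi^k=(u^k-\tilde u^k)^Td_1^k,\\\phi^k=\frac34\|u^k-\tilde u^k\|^2.\end{cases}\tag{5.1}$$

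By the coupling bound, $F(\tilde u^k)$ differs from $(\nabla_xf(\tilde x^k,y^k),-\nabla_yf(x^k,\tilde y^k))$ by at most $\bar B\|u^k-\tilde u^k\|$. Together with the bound on $\zeta$, this gives

$$(\textbf{Accepting rule})\qquad\|d_1^k-(u^k-\tilde u^k)\|\le\tfrac12\|u^k-\tilde u^k\|.\tag{5.2}$$

Squaring (5.2) yields $2\varphi^k\ge\|d_1^k\|^2+\phi^k$. Moreover, $\tilde u^k=P_\Omega[\tilde u^k-(d_2^k-d_1^k)]$, and $(\tilde u^k-u^*)^Td_2^k\ge0$ for every solution $u^*$. Thus (5.1) satisfies the four conditions of [4, Definition 2.1]. Its primary method is

$$u^{k+1}=u^k-d_1^k.\tag{5.3}$$

**Theorem 5.1** *Each iteration of (5.3) uses $O(\sqrt{1+\ell/\bar B})$ evaluations of $F$ and projections. The vectors $e^k=d_1^k/\beta\in F(\tilde u^k)+N_\Omega(\tilde u^k)$ satisfy, for every $m\ge1$,*
$$\frac1m\sum_{k=0}^{m-1}(\tilde u^k-v)^Te^k\le\frac{\|u^0-v\|^2}{2\beta m}\qquad\forall v\in R^d\times R^d.\tag{5.4}$$

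**Proof.** The cost was counted above. For every $v$,
$$\|u^k-v\|^2-\|u^{k+1}-v\|^2=2(\tilde u^k-v)^Td_1^k+2\varphi^k-\|d_1^k\|^2\ge2\beta(\tilde u^k-v)^Te^k .$$
Summing over $k$ gives (5.4). □

### 5.2 The accelerated outer iteration

Let $f\in\mathcal S(\mu_x,\mu_y,L,B)$, and scale $f$ so that $\mu_y=1$. Put $\mu=\mu_x\le1$, $\bar B=\max\{B,1\}$ and $\bar L=\max\{L,\bar B\}$. The number $\sqrt{\bar L\bar B/\mu}$ equals $\sqrt{\kappa_x}$ if $B\le1$, equals $K_{\rm nl}$ if $1\le B\le L$, and equals $\kappa_{xy}$ if $B\ge L$. Therefore

$$\sqrt{\bar L\bar B/\mu}\le K.\tag{5.5}$$

On $\mathcal X\times R^d$ define the convex function
$$\Phi(x,w)=\sup_{y\in\mathcal Y}\big\{f(x,y)+\tfrac12\|y-w\|^2\big\}\in R\cup\{+\infty\}.$$
Strong concavity gives $\Phi(u^*)=f(u^*)$. Taking $y=y^*$ in the supremum and using strong convexity, we get

$$\Phi(z)-\Phi(u^*)\ge\tfrac12\|z-u^*\|_G^2\qquad\forall z\in\mathcal X\times R^d.\tag{5.6}$$

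**Lemma 5.1** *From any $c=(c_x,c_y)$, $O(\sqrt{\bar L\bar B})$ evaluations of $F$ and projections produce $z\in\mathcal X\times R^d$ and a vector $g$ such that $\Phi(z)<\infty$ and*
$$\Phi(z')\ge\Phi(z)+g^T(z'-c)+\tfrac12\|g\|^2\qquad\forall z'\in\mathcal X\times R^d.\tag{5.7}$$

**Proof.** The function $f+\frac12\|x-c_x\|^2+\frac14\|y-c_y\|^2$ belongs to $\mathcal S(0,0,L+1,\bar B)$. Apply (5.3) to it from $u^0=c$ for $m=\lceil64\bar B\rceil$ iterations, so that $\Lambda:=\beta m\ge16$. By Theorem 5.1, the cost is $O(\sqrt{\bar L\bar B})$. The vectors
$$s^k=\big(e_x^k-(\tilde x^k-c_x),\ e_y^k+\tfrac12(\tilde y^k-c_y)\big)$$
belong to $F(\tilde u^k)+N_\Omega(\tilde u^k)$, where $F$ is the operator of $f$ itself. Let $\bar u=(\bar x,\bar y)$, $\bar e$, $\bar s$ and $\bar f$ be the averages of $\tilde u^k$, $e^k$, $s^k$ and $f(\tilde u^k)$. Set
$$z=(\bar x,\ \bar y-\bar s_y),\qquad g=(\bar s_x,\,-\bar s_y),\qquad\epsilon=\frac1m\sum_k(\tilde u^k-\bar u)^Te^k .$$

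We first show that $g$ is an $\epsilon$-subgradient of $\Phi$ at $z$. For $x\in\mathcal X$ and $y\in\mathcal Y$,
$$f(x,\tilde y^k)\ge f(\tilde u^k)+(x-\tilde x^k)^Ts_x^k,\qquad f(\tilde x^k,y)\le f(\tilde u^k)-(y-\tilde y^k)^Ts_y^k-\tfrac12\|y-\tilde y^k\|^2 .$$
Averaging and using Jensen's inequality, we obtain
$$f(x,\bar y)\ge\bar f+(x-\bar x)^T\bar s_x-\epsilon_x,\qquad f(\bar x,y)\le\bar f-(y-\bar y)^T\bar s_y-\tfrac12\|y-\bar y\|^2+\epsilon_y,\tag{5.8}$$
where
$$\epsilon_x=\frac1m\sum_k(\tilde x^k-\bar x)^Ts_x^k,\qquad\epsilon_y=\frac1m\sum_k\Big\{(\tilde y^k-\bar y)^Ts_y^k-\tfrac12\|\tilde y^k-\bar y\|^2\Big\}.$$
By the definition of $s^k$, we have $\epsilon_x+\epsilon_y=\epsilon-\frac1m\sum_k\|\tilde x^k-\bar x\|^2\le\epsilon$.

Adding $\frac12\|y-\bar y+\bar s_y\|^2$ to the second inequality in (5.8) gives $\Phi(z)\le\bar f+\frac12\|\bar s_y\|^2+\epsilon_y$. For $z'=(x,w)$, the first inequality and the tangent of $\frac12\|\bar y-w\|^2$ at $w=\bar y-\bar s_y$ give
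$$\Phi(z')\ge f(x,\bar y)+\tfrac12\|\bar y-w\|^2\ge\bar f+\tfrac12\|\bar s_y\|^2+g^T(z'-z)-\epsilon_x .$$
Hence
$$\Phi(z')\ge\Phi(z)+g^T(z'-z)-\epsilon.\tag{5.9}$$

Now put $a=\bar u-c$. Monotonicity gives $\epsilon=\frac1{2m^2}\sum_{j,k}(\tilde u^k-\tilde u^j)^T(e^k-e^j)\ge0$. Taking $v=\bar u$ and then $v=c-\Lambda\bar e$ in (5.4), we get
$$\epsilon\le\frac{\|a\|^2}{32},\qquad\epsilon+a^T\bar e+\frac\Lambda2\|\bar e\|^2\le0 .$$
The second inequality implies $\|\bar e\|\le\|a\|/8$. Since
$$z-c=(a_x,\ \tfrac12a_y-\bar e_y),\qquad z-c+g=(\bar e_x,\,-2\bar e_y),$$
it follows that
$$\|z-c+g\|^2+2\epsilon\le\tfrac18\|a\|^2\le\big(\tfrac38\|a\|\big)^2\le\|z-c\|^2 .$$
Equivalently, $g^T(c-z)-\epsilon\ge\frac12\|g\|^2$. Substituting this in (5.9) proves (5.7). □

**Procedure 5.1** One cycle from a point $v^0$. Set $A_0=0$ and $z^0=v^0$.

FOR $j=0,\dots,J-1$, where $J=\lceil4/\sqrt\mu\rceil$:

1. Let $\alpha_j>0$ solve $\alpha_j^2=A_j+\alpha_j$, and put $A_{j+1}=A_j+\alpha_j$.
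2. Apply Lemma 5.1 at $c^j=(A_jz^j+\alpha_jv^j)/A_{j+1}$ to obtain $z^{j+1}$ and $g^j$.
3. Put $v^{j+1}=v^j-\alpha_jg^j$.

RETURN $z^J$.

**Theorem 5.2** *Procedure 5.1 uses $O(K)$ evaluations of $F$ and projections, and*
$$\|z^J-u^*\|_G\le\tfrac12\|v^0-u^*\|_G .$$

**Proof.** The cost follows from Lemma 5.1 and (5.5). Add (5.7) at $z'=z^j$ with weight $A_j$ to (5.7) at $z'=u^*$ with weight $\alpha_j$. For $j=0$ only the latter is used. The result is
$$A_{j+1}\big(\Phi(z^{j+1})-\Phi(u^*)\big)+\tfrac12\|v^{j+1}-u^*\|^2\le A_j\big(\Phi(z^j)-\Phi(u^*)\big)+\tfrac12\|v^j-u^*\|^2,$$
where the term containing $A_0$ is zero. Also $\sqrt{A_{j+1}}-\sqrt{A_j}\ge\frac12$, so $A_J\ge J^2/4\ge4/\mu$. By (5.6),
$$\|z^J-u^*\|_G^2\le\frac{\|v^0-u^*\|^2}{A_J}\le\frac\mu4\|v^0-u^*\|^2\le\frac14\|v^0-u^*\|_G^2 .\qquad\square$$

## 6 The exact complexity

### 6.1 Strongly monotone problems

**Theorem 6.1** *There are absolute constants $c,C>0$ with the following properties. Let $\kappa_x,\kappa_y\ge2$, $B>0$ and $0<\varepsilon\le1/4$, and let $K$ be given by (1.4).*

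*(a) A deterministic method that knows the constants in (1.2) returns, for every $d$, $\Omega=\mathcal X\times\mathcal Y$, $u^0$ and $f$ satisfying (1.2), a point $\hat u\in\Omega$ with*
$$\|\hat u-u^*\|_G\le\varepsilon\|u^0-u^*\|_G.\tag{6.1}$$
*It uses at most $CK\ln(1/\varepsilon)$ evaluations of $F$ and projections.*

*(b) Suppose a randomized method with $N$ calls achieves (6.1) with probability at least $1/2$ for every unconstrained problem satisfying (1.2), in every dimension. Then $N\ge cK\ln(1/\varepsilon)$. This holds even if each call returns $f$, $F$ and the Jacobian of $F$ where it exists.*

**Proof.** For (a), run $\lceil\log_2(1/\varepsilon)\rceil$ cycles of Procedure 5.1, each from the output of the previous one, and project the result onto $\Omega$. The projection acts blockwise, so it does not increase the $G$-distance to $u^*$.

For (b), put $\mu_x'=1.1\mu_x$, $\mu_y'=1.1\mu_y$, $L'=0.9L$ and $B'=B/2$. The corresponding $K'$ is within an absolute factor of $K$, and $\kappa_x'\ge\kappa_y'\ge1.6$. Theorem 3.1 gives a chain for these parameters with $\ln(1/\rho)=O(1/K'_{\rm lin})$. There are three cases.

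- If $B'>L'$, then $K'_{\rm nl}\le\kappa'_{xy}$.
- If $B'<216\mu_y'$, then $K'_{\rm nl}\le15\sqrt{\kappa_x'}$.
- Otherwise, Theorem 4.1 gives a second chain with $\ln(1/\rho)\le108/K'_{\rm nl}$.

In each case, one of the available chains has $\ln(1/\rho)\le C_1/K$ for an absolute constant $C_1$. Theorem 2.1 then gives a problem on which

$$\|\hat u-u^*\|_G\ge\tfrac12e^{-C_1N/K}\|u^0-u^*\|_G>0\tag{6.2}$$

with probability at least $0.9$. Hence $N\ge K\ln(1/(2\varepsilon))/C_1\ge K\ln(1/\varepsilon)/(2C_1)$. □

**Remark 6.1** If $F$ is affine, then $f=f_1(x)+y^TMx-f_2(y)$. The vectors $\nabla f_1(x)$, $\nabla f_2(y)$, $Mx$ and $M^Ty$ can be recovered from $F(x,0)$, $F(0,y)$ and $F(0,0)$. With these oracles, the methods of [7, 9, 15] achieve (6.1) on unconstrained problems in $O(K_{\rm lin}\ln(K_{\rm lin}/\varepsilon))$ calls. For $\kappa_x=\kappa_y=\kappa\ge2$ and $\kappa_{xy}=\sqrt\kappa$, linear problems thus need only $O(\kappa^{1/2}\ln(\kappa/\varepsilon))$ evaluations, while nonlinear problems need at least $c\,\kappa^{3/4}\ln(1/\varepsilon)$.

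### 6.2 Convex–concave problems

The same effect occurs without strong monotonicity. Let $\mathcal X$ and $\mathcal Y$ be the unit balls, and put
$$\text{Gap}(\hat u)=\max_{y\in\mathcal Y}f(\hat x,y)-\min_{x\in\mathcal X}f(x,\hat y).$$
For affine $F$, a gap of order $L/N^2+B/N$ is attainable with $O(N)$ evaluations [3]. For general $F$, the constant $B$ must be replaced by $\sqrt{LB}$.

**Theorem 6.2** *Let $0<B\le L$, $N\ge1$ and $\varepsilon_N=L/N^2+\sqrt{LB}/N$. For every $f\in\mathcal S(0,0,L,B)$, $O(N)$ evaluations of $F$ and projections suffice to find $\hat u\in\Omega$ with $\text{Gap}(\hat u)\le4\varepsilon_N$. Conversely, there is a dimension in which every method with $N$ calls that returns $\hat u\in\Omega$ has $\text{Gap}(\hat u)\ge c'\varepsilon_N$, with probability at least $0.9$, for some $f$ in this class. Here $c'>0$ is an absolute constant.*

**Proof.** Put $\bar B=\max\{B,L/N^2\}$, and run (5.3) from $u^0=0$ for $m=\lceil N\sqrt{\bar B/L}\rceil$ iterations. Since $\bar B\le L$ and $N\sqrt{\bar B/L}\ge1$, the cost is $O(N)$. Let $\hat u$ be the average of the points $\tilde u^k$. Convexity–concavity and (5.4) give
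$$\text{Gap}(\hat u)\le\max_{v\in\Omega}\frac{\|v\|^2}{2\beta m}=\frac{4\bar B}m\le\frac{4\sqrt{L\bar B}}N\le4\varepsilon_N .$$

For the converse, take $\mu_x=\mu_y=\mu=\varepsilon_N/4$. Then $L/\mu\ge2$ and $K\ge\max\{\sqrt{L/\mu},\sqrt{LB}/\mu\}\ge N$. Use (6.2) with $u^0=0$ and with $\|u^*\|=1$ prescribed as in Theorem 2.1. Then $u^*\in\Omega$, and with probability at least $0.9$,
$$\text{Gap}(\hat u)\ge f(\hat x,y^*)-f(x^*,\hat y)\ge\frac\mu2\|\hat u-u^*\|^2\ge\frac{e^{-2C_1}}{32}\,\varepsilon_N .\qquad\square$$

## 7 Concluding remarks

For $\kappa_x,\kappa_y\ge2$, we have determined up to absolute constants the dimension-independent oracle complexity of smooth strongly monotone variational inequalities of saddle-point type. The bound of Wang and Li is optimal apart from its extra logarithmic factors, and those can be removed. The recommendation of [4] to exploit linearity thereby receives a worst-case justification: when the asymmetry is small but not negligible, linearity can change the exponent of the complexity.

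The results concern the Euclidean setting, and we have not optimized the constants. The dimension used in Theorem 2.1 is very large. For the span methods of Remark 2.1, the explicit functions (4.6) are hard as they stand. The statement about Jacobians relies on the absence of a bound on higher derivatives, so it does not limit second-order methods under a Lipschitz condition on the Jacobian. We have not tested the method of Section 5 numerically.

## References

[1] W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien and G. Gidel, Accelerating smooth games by manipulating spectral shapes. AISTATS (2020).

[2] Y. Carmon, J.C. Duchi, O. Hinder and A. Sidford, Lower bounds for finding stationary points I. Math. Program. 184, 71–120 (2020).

[3] Y. Chen, G. Lan and Y. Ouyang, Accelerated schemes for a class of variational inequalities. Math. Program. 165, 113–149 (2017).

[4] B.S. He, L.-Z. Liao and X. Wang, Proximal-like contraction methods for monotone variational inequalities in a unified framework. Preprint; published in two parts in Comput. Optim. Appl. 51 (2012).

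[5] Y. He and R.D.C. Monteiro, Accelerating block-decomposition first-order methods for solving composite saddle-point and two-player Nash equilibrium problems. SIAM J. Optim. 25, 2182–2211 (2015).

[6] A. Ibrahim, W. Azizian, G. Gidel and I. Mitliagkas, Linear lower bounds and conditioning of differentiable games. ICML (2020).

[7] Y. Jin, A. Sidford and K. Tian, Sharper rates for separable minimax and finite sum optimization via primal-dual extragradient methods. COLT (2022).

[8] D. Kovalev and A. Gasnikov, The first optimal algorithm for smooth and strongly-convex-strongly-concave minimax optimization. NeurIPS (2022).

[9] D. Kovalev, A. Gasnikov and P. Richtárik, Accelerated primal-dual gradient method for smooth and convex-concave saddle-point problems with bilinear coupling. NeurIPS (2022).

[10] J. Lee, C. Park and E.K. Ryu, A geometric structure of acceleration and its role in making gradients small fast. NeurIPS (2021).

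[11] J. Lee, E.K. Ryu and C. Yun, Nesterov acceleration with operator decomposition. arXiv:2604.11105 (2026).

[12] T. Lin, C. Jin and M.I. Jordan, Near-optimal algorithms for minimax optimization. COLT (2020).

[13] R.D.C. Monteiro and B.F. Svaiter, An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. SIAM J. Optim. 23, 1092–1125 (2013).

[14] Yu. Nesterov, Introductory Lectures on Convex Optimization. Kluwer, Boston (2004).

[15] K.K. Thekumparampil, N. He and S. Oh, Lifted primal-dual method for bilinearly coupled smooth minimax optimization. AISTATS (2022).

[16] Y. Wang and J. Li, Improved algorithms for convex-concave minimax optimization. NeurIPS (2020).

[17] B. Woodworth and N. Srebro, Tight complexity bounds for optimizing composite objectives. NeurIPS (2016).

[18] J. Zhang, M. Hong and S. Zhang, On lower iteration complexity bounds for the convex concave saddle point problems. Math. Program. 194, 901–935 (2022).
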